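# Usher SGD: Near-Optimal Time Complexity When Almost All Workers Are Byzantine

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringmaster ASGD attains the optimal time complexity of parallel nonconvex stochastic optimization by cutting off computations that take too long. It assumes that all workers are honest. We study the opposite situation: one worker is trusted, an unknown set of workers with arbitrary speeds is honest, and any number of further workers are Byzantine and arbitrarily fast. We determine the time complexity of this problem up to logarithmic factors. Our method, Usher SGD, combines the cutoff with rare audits. It obtains a linear speedup from the honest workers and depends only polylogarithmically on the number of Byzantine ones. It needs just $\tilde{\mathcal O}(\sigma^2/\varepsilon+\sqrt{L\Delta/\varepsilon})$ trusted gradients, whereas solving the problem alone takes order $\sigma^2L\Delta/\varepsilon^2$. We prove a matching lower bound for all randomized methods and all worker speeds, provided that the adversary has polynomially many identities.

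## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]\big\},$$

where $f$ is smooth and possibly nonconvex. The task is to output an $\varepsilon$-stationary point, meaning a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$.

A server coordinates $n$ workers that compute stochastic gradients at different speeds. When training is open to volunteers or rented machines, the server cannot assume that most workers are honest, because one attacker can register many identities. It can rely on one machine of its own, but that machine may be far too slow to train the model. The server would like to benefit from the honest workers without knowing who they are.

### 1.1 Assumptions

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 1.2.** The starting point satisfies $f(x^0)-\inf f\le\Delta$.

**Assumption 1.3.** For all $x$, we have $\mathbb E\,\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. Every honest computation uses a fresh sample.

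**Assumption 1.4.** An unknown set of $h\ge1$ workers is honest. One of them, the *trusted worker*, is known to the server. The other $n-h$ workers are Byzantine. They know $f$, collude, and send arbitrary vectors at arbitrary times. They see everything that has happened so far, including the latest honest gradients. They cannot impersonate other workers or foresee randomness that has not been drawn.

### 1.2 Notations

We write $[n]:=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Throughout,

$$K:=\left\lceil\frac{L\Delta}{\varepsilon}\right\rceil,\qquad R:=\max\left\{1,\left\lceil\frac{\sigma^2}{\varepsilon}\right\rceil\right\},\qquad m:=\min\{K,R\}.$$

A single worker needs $\Theta(KR)$ gradients (Arjevani et al., 2023). The notation $\tilde{\mathcal O}$ hides powers of $\log(2nK)$.

### 1.3 Related Work

**Honest workers.** Tyurin and Richtárik (2023) found the optimal time complexity under heterogeneous speeds and attained it with Rennala SGD. Maranjyan, Tyurin and Richtárik (2025) attained it with Ringmaster ASGD, which discards or interrupts every computation whose delay reaches $R$. Their principle is that late work can be thrown away at a threshold chosen without knowing the speeds. It is our starting point.

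**A Byzantine minority.** Synchronous methods include those of Alistarh et al. (2018), Karimireddy et al. (2021) and Shi et al. (2025). Among asynchronous methods, Yang and Li (2021) use buffers, Dahan and Levy (2024) assume a bound on the fraction of Byzantine updates, and Otsuka et al. (2026) counter flooding by throttling. Without a trusted party, no method can tolerate a Byzantine majority, since the majority can simulate a different problem.

**A Byzantine majority.** Trusted data at the server removes this obstacle (Cao and Lai, 2019; Xie et al., 2019, 2020; Cao et al., 2021; Fang et al., 2022). These methods compare incoming updates with the server's own evaluations throughout training. To our knowledge, none is known to achieve a linear speedup in $h$ with a polylogarithmic dependence on $n$, and the necessary amount of trusted computation has not been determined. Related models are semi-verified learning (Charikar et al., 2017), where the untrusted data is fixed in advance, and refereed delegation (Canetti et al., 2013), where one honest party performs the whole computation.

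This leaves a basic question: *how fast can we optimize when almost all workers are Byzantine, and how much of the work must be trusted?*

**Table 1.** Worst-case time to find an $\varepsilon$-stationary point. Here $\bar\tau_j$ is the harmonic mean of the $j$ smallest honest computation times, and $\tau_{\rm tr}$ is the time of the trusted worker.

| Method | Time complexity | Byzantine workers |
|---|---|---|
| Rennala SGD, Ringmaster ASGD | $\min_j\bar\tau_j\left(K+\frac{KR}{j}\right)$ | none |
| Trusted worker alone | $\tau_{\rm tr}KR$ | any number |
| Separate runs, then checking | $\tilde{\mathcal O}(\tau_1KR+n\,\tau_{\rm tr}R)$ | any number |
| **Usher SGD** (Theorem 4.5) | $\tilde{\mathcal O}\left(\min_j\bar\tau_j\left(K+R+\frac{KR}{j}\right)+\tau_{\rm tr}(R+\sqrt K)\right)$ | any number |
| **Lower bound** (Theorem 5.1) | $\Omega\left(\min_j\bar\tau_j\left(K+R+\frac{KR}{j}\right)+\tau_{\rm tr}(R+\sqrt K)\right)$ | $n\ge5h^3\sqrt{KR}$ |

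### 1.4 Contributions

We introduce Usher SGD and prove the upper bound in Table 1. The method knows neither the honest workers, nor their number, nor their speeds. If all honest workers take time $\tau$, the bound is

$$\tilde{\mathcal O}\left(\tau\left(\frac{L\Delta}{\varepsilon}+\frac{\sigma^2}{\varepsilon}+\frac{\sigma^2L\Delta}{h\,\varepsilon^2}\right)\right),$$

however small the honest fraction $h/n$ is.

We prove that every term is necessary, for all speeds, all noise levels and all $\varepsilon$ below a constant multiple of $L\Delta$. In particular, $\tilde\Theta(R+\sqrt K)$ is the number of trusted gradients that the problem requires.

We also show that the cost of robustness is not always additive. It can exceed the adversary-free time plus the checking time by a polynomial factor.

## 2 Preliminaries and Naive Methods

We use the *fixed computation model* (Mishchenko et al., 2022). Each honest worker has an upper bound on its time per stochastic gradient. We sort these bounds as $0<\tau_1\le\dots\le\tau_h$. One of them, $\tau_{\rm tr}$, belongs to the trusted worker. Computations can be interrupted. As usual in this model, communication and server arithmetic take no time.

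Let $\bar\tau_j:=\big(\frac1j\sum_{i\le j}\frac1{\tau_i}\big)^{-1}$. Without Byzantine workers, the optimal time is of order

$$T_{\rm free}:=\min_{j\in[h]}\ \bar\tau_j\left(K+\frac{KR}{j}\right).$$

We will show that with them it becomes

$$T_\star:=\min_{j\in[h]}\ \bar\tau_j\left(K+R+\frac{KR}{j}\right)+\tau_{\rm tr}\big(R+\sqrt K\big).\tag{1}$$

### 2.1 Two Naive Methods

The server can ignore all untrusted workers. Alternatively, it can let each worker run SGD separately and have the trusted worker check all $n$ answers.

Neither method combines the gradients of different honest workers, and the second is linear in $n$. Combining gradients is hard because one honest gradient has noise of size $\sigma$, which can be much larger than $\sqrt\varepsilon$. A harmful message therefore cannot be recognized on its own.

## 3 Usher SGD

The method gives each worker $m$ *seats*. A seat supplies one minibatch gradient per round. Late seats are ignored, and seats that fail an audit are ejected.

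Let $\lambda:=\lceil C_0\log(2nK)\rceil$ for a sufficiently large universal constant $C_0$. Let $H$ be the smallest power of two with $H\ge16\lambda^2K$. Set

$$\theta:=\frac{\sqrt\varepsilon}{2\lambda},\quad b:=\left\lceil\frac{4\lambda^8R}{m}\right\rceil,\quad \rho:=\frac{(m+\sqrt K)\theta}{\lambda^3},\quad r:=\frac{\theta\sqrt H}{\lambda^2},\quad Q:=m+\lceil\sqrt K\rceil.$$

The method receives a time budget $T$ and uses the deadline $t:=T/(8\lambda^2H)$. If no budget is given, one can restart with doubling budgets.

### 3.1 Description

**Trusted estimates.** In the procedure $\mathrm{Est}(x,\alpha)$, the trusted worker computes $\lambda$ minibatch gradients at $x$, each of size $\max\{1,\lceil36\sigma^2/\alpha^2\rceil\}$. It returns the one that is the center of the smallest ball containing more than half of them (Nemirovski and Yudin, 1983). A call is *accurate* if its error is at most $\alpha$.

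**Rounds.** A round collects messages and filters them. The filter maintains a set $S$ of seats and a matrix $A$ that records the directions used to remove seats from $S$.

> **Algorithm 1: round $k$ of a run, at the point $x$**
>
> 1. If $k=1$, or $x$ is farther than $\rho/(4L)$ from the last anchor point, make $x$ the anchor point and set $z=\mathrm{Est}(x,\rho/4)$. Let $\Pi_k$ be the projection onto the ball of radius $\rho$ around $z$.
> 2. Broadcast $x$. Each worker fills its seats in a fixed order, sending for each an average of $b$ stochastic gradients at $x$.
> 3. **After $t$ seconds, stop all computations and replace missing messages by zero.** Let $g_i^k$ be the image under $\Pi_k$ of the message of seat $i$, and let $X_i=(g_i^1,\dots,g_i^k)$.
> 4. While some unit vector $w$ gives the numbers $\langle X_i,w\rangle$, $i\in S$, an empirical variance above $\lambda r^2$:
>    - let $d_1\ge d_2\ge\dots$ be their distances to their median, and let $j$ maximize $jd_j^2$;
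>    - remove the $j$ farthest seats from $S$, and append the row $\sqrt{j/N}\,w^\top$ to $A$.
> 5. Output $a_k$, the average of $g_i^k$ over $i\in S$ (zero if $S$ is empty).

Here $N$ is the number of active seats at the start of the run. Rows of $A$ are padded with zeros as the run gets longer. Removal from $S$ lasts for one run only, since the filter may well remove every honest seat.

**Runs.** A run performs normalized descent. When the reported gradient is small, it stays at the same point and asks again for twice as long.

> **Algorithm 2: a run**
>
> 1. Set $x=x^0$ and $W=0$. Let $S$ be the set of active seats, and let $A$ be empty.
> 2. For levels $l=0,1,\dots,\log_2H$: play $2^l$ rounds at $x$ and let $\bar a_l$ be their average output. If $\|\bar a_l\|>(l+1)\theta$, go to step 4.
> 3. End the run with the *candidate* $x$.
> 4. Set $u=\bar a_l/\|\bar a_l\|$, $x\leftarrow x-\frac\theta Lu$ and $W\leftarrow W+2^l$. If $W<H$, go to step 2. Otherwise end the run without a candidate.

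A point left at level $l$ uses fewer than $2^{l+1}$ rounds. Hence a run has $U\le4H$ rounds and makes at most $H$ steps.

> **Algorithm 3: Usher SGD**
>
> Repeat the following *attempt* $\lambda$ times. Activate all $nm$ seats, and perform $\lambda$ *epochs*:
>
> 1. Execute a run.
> 2. If it ends with a candidate $x$, compute $\hat g=\mathrm{Est}(x,\theta)$. If $\|\hat g\|\le\lambda\theta$, **return** $x$.
> 3. Append the test vector $v^\top$ to $A$, and perform an audit.
>
> If no attempt returns, return $x^0$.

**The test vector.** We set $v=\tilde v/\|\tilde v\|$, where $\tilde v=(\tilde v_1,\dots,\tilde v_U)\in\mathbb R^{Ud}$ is zero except as follows.

- If the run had a candidate, then $\tilde v_k=-\hat g/\|\hat g\|$ in its last $H$ rounds.
- Otherwise, consider each point of the run, left at level $l$ in direction $u$. If $l=0$, then $\tilde v_k=u$ in its only round. If $l\ge1$, then $\tilde v_k=(1+2^{-l})u$ in its rounds of level $l$, and $\tilde v_k=-2u$ in its rounds of level $l-1$.

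**The audit.** Write $A=(A_1,\dots,A_U)$, with one block of columns per round. Draw a round $k$ with probability

$$p_k:=\frac{\|A_k\|_F^2}{2\|A\|_F^2}+\frac1{2U}.$$

The trusted worker averages $b$ fresh gradients at the point of round $k$ and applies $\Pi_k$, obtaining $y$. For every seat, set

$$Z_i:=A_k(g_i^k-y)/p_k .$$

Repeat this $Q$ times independently, and let $\bar Z_i$ be the average. **Eject seat $i$ if $\|\bar Z_i\|>r/2$.** The same $Q$ trusted minibatches serve all seats.

### 3.2 Why Do We Ignore the Late Workers?

The cutoff serves two purposes. As in Ringmaster ASGD, it selects the fast workers without knowing their speeds. It also makes workers accountable. A seat that is always on time contributes at least $\max\{K,R\}$ gradients to a run. This is enough to reveal a systematic bias of size $\sqrt\varepsilon$. Theorem 5.1 shows that workers contributing much less cannot be used by any method.

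### 3.3 Comparison to Ringmaster ASGD

Ringmaster ASGD measures delay by the number of accepted updates. Byzantine workers can advance that counter at will and make every honest gradient look stale, so we measure delay on the server's clock.

Ringmaster ASGD can be viewed as $K$ windows of $R$ gradients. Up to logarithms, Usher SGD uses $K$ rounds of $m$ batches of size $R/m$. The two schedules coincide when $R\le K$.

## 4 Theoretical Analysis

We begin with the cutoff. The following lemma is the counting argument behind Lemma 4.1 of Maranjyan et al. (2025), applied to batches.

**Lemma 4.1.** *If $t\ge b\min_{j\in[h]}\bar\tau_j(1+m/j)$, then there are $m$ fixed seats of honest workers that meet the deadline in every round.*

*Proof.* The honest worker with time $\tau_i$ always fills its first $\min\{m,\lfloor t/(b\tau_i)\rfloor\}$ seats. For the minimizing $j$,

$$\sum_{i\le j}\left\lfloor\frac t{b\tau_i}\right\rfloor\ge\frac{tj}{b\bar\tau_j}-j\ge m.\qquad\blacksquare$$

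We call these $m$ seats *punctual*. The analysis assumes nothing about the others.

Fix a run. Let $\mu_k$ be the true gradient at the point of round $k$. Let $\nu_k$ be the mean of a fresh batch at that point after projection by $\Pi_k$. Stack these vectors into $\mu,\nu\in\mathbb R^{Ud}$, and stack the outputs $a_k$ into $a$.

The next three lemmas say that a failed run is visibly wrong, that at least half of the seats share the error, and that the audit can act on it.

**Lemma 4.2** (Proof in Appendix A). *If an epoch does not return and its calls to $\mathrm{Est}$ are accurate, then $\langle a-\nu,v\rangle\ge(\lambda^2/16-1)\,r$.*

**Lemma 4.3** (Proof in Appendix B). *At the audit, $1\le\|A\|_F^2\le2$. If more than half of the active seats satisfy $\|A(X_i-\nu)\|\le r$, then $\langle a-\nu,v\rangle\le(\lambda^{3/2}+1)\,r$.*

**Lemma 4.4** (Proof in Appendix C).

*(a) Given the history before an audit, every active seat with $\|A(X_i-\nu)\|>r$ is ejected with probability at least $1/16$.*

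*(b) Given the history before an epoch, the expected fraction of the $m$ punctual seats ejected in that epoch is at most $305/\lambda^2$.*

**Theorem 4.5** (Time complexity of Usher SGD). *Let Assumptions 1.1–1.4 hold. There is a universal constant $C$ such that, for every budget*

$$T\ge C\log^{16}(2nK)\,T_\star,$$

*Usher SGD stops by time $T$ and returns $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. Its estimates and audits use $\tilde{\mathcal O}(R+\sqrt K)$ trusted gradients.*

*Proof.* **Time.** There are at most $4\lambda^2H$ rounds, which take at most $T/2$ seconds. We have $H\le32\lambda^2K$, $b\le5\lambda^8R/m$ and $KR/m=\max\{K,R\}$. Thus the condition of Lemma 4.1 holds once

$$T\ge1280\lambda^{12}\min_j\bar\tau_j\left(\max\{K,R\}+\frac{KR}j\right).$$

A run travels a distance of at most $H\theta/L$, so it has at most $1+4H\theta/\rho\le129\lambda^5\sqrt K$ anchors. Each anchor costs $\mathcal O(\lambda+\lambda^9R/K)$ trusted gradients. Checking a candidate costs $\mathcal O(\lambda^3R)$, and an audit costs $Qb=\mathcal O(\lambda^8(R+\sqrt K))$. Over $\lambda^2$ epochs the total is $\mathcal O(\lambda^{16}(R+\sqrt K))$. For large $C$, this takes at most $T/2$ seconds.

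**Accuracy of the estimates.** By Chebyshev's inequality, each batch in $\mathrm{Est}(x,\alpha)$ is within $\alpha/3$ of $\nabla f(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half are, except with probability $e^{-\lambda/8}$. In that case the selected ball has radius at most $2\alpha/3$ and contains such a batch, so the call is accurate.

**One attempt.** Call an epoch *wasted* if its estimates are accurate and it does not return. We may assume $\lambda\ge10^4$, so that $\lambda^2/16-1>\lambda^{3/2}+1$. By Lemmas 4.2 and 4.3, in a wasted epoch at least half of the active seats have $\|A(X_i-\nu)\|>r$. By Lemma 4.4(a), its audit multiplies the expected number of active seats by at most $31/32$. Therefore

$$\mathbb P(\text{all }\lambda\text{ epochs are wasted and some seat stays active})\le nm\,(31/32)^\lambda\le\tfrac1{10}.$$

By Lemma 4.4(b) and Markov's inequality, all punctual seats are ejected with probability at most $305/\lambda\le1/10$. So, given the past, an attempt consists only of wasted epochs with probability at most $1/5$.

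**The output.** Except with probability $\delta:=5^{-\lambda}+130\lambda^7\sqrt K e^{-\lambda/8}$, all estimates are accurate and some attempt returns. Then $\|\nabla f(\bar x)\|\le(\lambda+1)\theta\le0.6\sqrt\varepsilon$.

In all cases $\|\bar x-x^0\|\le H\theta/L$. Smoothness gives $\|\nabla f(x^0)\|^2\le2L\Delta$, so $\|\nabla f(\bar x)\|\le\sqrt{2L\Delta}+H\theta\le18\lambda K\sqrt\varepsilon$. Hence

$$\mathbb E\|\nabla f(\bar x)\|^2\le\big(0.36+324\lambda^2K^2\delta\big)\varepsilon\le\varepsilon$$

for large $C_0$. $\blacksquare$

### 4.1 Proof Techniques

Spectral filtering goes back to Diakonikolas et al. (2016). Its online use and the dyadic argument in Appendix B are due to Kane et al. (2024), who assume a small corrupted fraction. Clipping around a reference vector appears in Karimireddy et al. (2021).

Two further steps let us drop the honest majority. First, the filter records its decisions in a matrix of bounded Frobenius norm. After a failed run, this one matrix separates half of the active seats from the truth. Its norm is too small for it to implicate many punctual seats, even if the adversary shapes it after seeing their noise.

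Second, the doubling levels turn every kind of failure into an explicit linear test. This includes an attack that stalls the run at many different points, where the trusted worker could not afford to estimate all the gradients.

## 5 Optimality Among All Randomized Methods

In this section a method may assign any point to any worker at any time, interrupt computations, and use randomness. It may know the honest times, but not which untrusted identities they belong to. Our Byzantine workers only use a different gradient oracle and otherwise follow instructions. The bound therefore also covers protocols with local steps or peer-to-peer messages, since a server can simulate them.

**Theorem 5.1** (Proof in Appendix D). *There are universal constants $c,C>0$ with the following property. Let $L\Delta\ge C\varepsilon$ and $\sigma\ge0$, let the honest times be arbitrary, and let $n\ge5h^3\sqrt{KR}$. For every method that stops by time $cT_\star$, there are a problem and an adversary satisfying Assumptions 1.1–1.4 for which $\mathbb E\|\nabla f(\bar x)\|^2>\varepsilon$.*

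When $\sigma^2\le L\Delta$, the first term of (1) is at most $2T_{\rm free}$. Robustness then costs only logarithmic factors and the trusted checks.

For larger noise, it can cost much more. Let $R=K^2$. Take a trusted worker with time $1$ and $R$ further honest workers with time $K$. Both $T_{\rm free}$ and $\tau_{\rm tr}(R+\sqrt K)$ are $\mathcal O(K^2)$. However, for every $j$,

$$\bar\tau_j\left(R+\frac{KR}j\right)=\frac{KR\,(j+K)}{K+j-1}\ge K^3 .$$

The slow workers have ample combined power, but each computes too few gradients to be told apart from an impostor.

## 6 Conclusion and Future Work

We determined, up to logarithmic factors, the time complexity of nonconvex stochastic optimization with one trusted worker and an unrestricted number of Byzantine workers.

Several questions remain. We did not optimize the logarithmic factors, and the constants are not intended for practice. The upper bound holds for every $n$, but the lower bound needs $n\ge5h^3\sqrt{KR}$, and smaller adversaries may permit faster methods. The model does not charge for communication or server arithmetic, both of which are polynomial in $n$ here. Finally, we use fixed upper bounds on the honest times. Workers that disappear and return would need a different argument.

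## Appendix A. Proof of Lemma 4.2

Let $s^2:=\sigma^2/b$, which bounds the variance of one batch. In Appendices A–C we use

$$s^2\le\frac{m\theta^2}{\lambda^6},\qquad Hs^2\le\frac{mr^2}{\lambda^2},\qquad4\lambda^2\rho^2\le\frac{mr^2}{\lambda^2}.\tag{2}$$

The first two follow directly from the definitions. The third follows from $(m+\sqrt K)^2\le4mK$ and $16\lambda^2K\le H$. For large $C_0$ we also have $\lambda\ge\log_2H+3$ and $\lambda\ge8(1+\log(nm))$.

**The run had a candidate $x$.** Let $u=\hat g/\|\hat g\|$. The candidate was rejected and $\hat g$ is accurate, so $\langle\nabla f(x),u\rangle\ge(\lambda-1)\theta$. The average output in the last $H$ rounds has norm at most $(\log_2H+1)\theta\le(\lambda-2)\theta$. Hence $\langle a-\mu,\tilde v\rangle\ge H\theta$.

**The run had no candidate.** Consider a point $x$ left at level $l$ in direction $u$. The vectors $\tilde v_k$ of its rounds sum to $u$, so these rounds contribute $\langle\nabla f(x),u\rangle$ to $\langle\mu,\tilde v\rangle$.

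They contribute at least $2^l\theta$ to $\langle a,\tilde v\rangle$. This is clear for $l=0$. For $l\ge1$, level $l-1$ did not trigger a step, so

$$(2^l+1)\|\bar a_l\|-2^l\langle\bar a_{l-1},u\rangle\ge2^l(l+1)\theta-2^ll\theta=2^l\theta.$$

Summing over the points gives $\langle a,\tilde v\rangle\ge W\theta$. By smoothness,

$$\langle\nabla f(x),u\rangle\le\frac L\theta\Big(f(x)-f\big(x-\tfrac\theta Lu\big)\Big)+\frac\theta2 .$$

There are at most $W$ steps, so telescoping gives $\langle\mu,\tilde v\rangle\le L\Delta/\theta+W\theta/2$. Since $W\ge H\ge4L\Delta/\theta^2$, we get $\langle a-\mu,\tilde v\rangle\ge H\theta/4$.

In both cases $\|\tilde v\|\le2\sqrt U\le4\sqrt H$. Therefore $\langle a-\mu,v\rangle\ge\theta\sqrt H/16=\lambda^2r/16$.

**The projection bias.** The anchors are accurate, so $\|z-\mu_k\|\le\rho/2$ in every round. For a fresh batch $g$,

$$\|\Pi_kg-g\|\le\big(\|g-\mu_k\|-\rho/2\big)_+\le\frac{\|g-\mu_k\|^2}{2\rho}.$$

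Thus $\|\nu_k-\mu_k\|\le s^2/(2\rho)\le\theta/(2\lambda^3)$, and $\|\nu-\mu\|\le\theta\sqrt H/\lambda^3\le r$. The claim follows. $\blacksquare$

## Appendix B. Proof of Lemma 4.3

Each row added by the filter has squared norm $j/N$ and removes $j$ seats. These rows have total squared norm at most $1$, and the row $v^\top$ adds exactly $1$.

Let $G$ be the set of active seats with $\|A(X_i-\nu)\|\le r$, and suppose $|G|>N/2$.

**No seat of $G$ is removed.** Consider a removal step before which $G\subseteq S$. The mean minimizes the sum of squared distances, so $\sum_id_i^2>|S|\lambda r^2$. The choice of $j$ gives $d_i^2\le jd_j^2/i$ for all $i$. Hence

$$jd_j^2>\frac{|S|\lambda r^2}{1+\log N}\ge4Nr^2 .$$

Since $\sqrt{j/N}\,w^\top$ is a row of $A$, the numbers $\langle X_i,w\rangle$ with $i\in G$ lie in an interval of length $2r\sqrt{N/j}<d_j$. They are a strict majority in $S$, so the median lies in that interval too. Thus none of them is among the $j$ farthest.

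**A bound on means.** Write $\bar X_S$ for the average of $X_i$ over $S$. Suppose these vectors have variance at most $\lambda r^2$ in every direction, and let $\emptyset\ne S'\subseteq S$. Then

$$\|\bar X_{S'}-\bar X_S\|^2\le\lambda r^2\,\frac{|S\setminus S'|}{|S'|}.\tag{3}$$

Indeed, for $S'\neq S$, the variance in a direction $w$ is at least the variance between the groups $S'$ and $S\setminus S'$. The latter equals $\frac{|S'|}{|S\setminus S'|}\langle\bar X_{S'}-\bar X_S,w\rangle^2$.

**The dyadic argument.** Let $S_k$ be the set $S$ after round $k$, with $S_k=S_U$ for $k>U$. Let $k(l)$ be the smallest multiple of $2^l$ that is at least $k$. Define $a^{(l)}\in\mathbb R^{Ud}$ by letting $a_k^{(l)}$ be the average of $g_i^k$ over $S_{k(l)}$. Then $a^{(0)}=a$ and $a^{(\lceil\log_2U\rceil)}=\bar X_{S_U}$.

Partition the rounds into consecutive intervals of length $2^{l+1}$. Consider one whose first half ends at $p$ and whose second half ends at $p'$. The difference $a^{(l)}-a^{(l+1)}$ vanishes on the second half. On the first half it is a restriction of $\bar X_{S_p}-\bar X_{S_{p'}}$ to rounds up to $p$.

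On those rounds $S_p$ satisfies the variance bound, so (3) applies. The sets $S_p\setminus S_{p'}$ are disjoint and have fewer than $N/2$ elements in total, while $|S_{p'}|>N/2$. Summing over the intervals gives $\|a^{(l)}-a^{(l+1)}\|^2\le\lambda r^2$.

Inequality (3) also gives $\|\bar X_{S_U}-\bar X_G\|^2\le\lambda r^2$. Therefore

$$\|a-\bar X_G\|\le(\lceil\log_2U\rceil+1)\sqrt\lambda\,r\le\lambda^{3/2}r .$$

Finally, $\langle\bar X_G-\nu,v\rangle\le r$ because $v^\top$ is a row of $A$. $\blacksquare$

## Appendix C. Proof of Lemma 4.4

Condition on the history before the audit, and let $E_i:=X_i-\nu$. Then $\mathbb EZ_i=AE_i$. Since $\|A\|_F^2\le2$,

$$p_k\ge\frac{\|A_k\|_F^2}4+\frac1{2U}\ge\frac{\|A_k\|_F}{\sqrt{2U}} .$$

Both $g_i^k$ and $y$ lie in the same ball of radius $\rho$, and projection does not increase variance. Consequently,

$$\|Z_i\|\le6\rho\sqrt H,\qquad\mathbb E\|Z_i\|^2\le4\big(\|E_i\|^2+4Hs^2\big).\tag{4}$$

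**Part (a).** Let $e=AE_i/\|AE_i\|$ and $\Xi:=Q\langle\bar Z_i-AE_i,e\rangle$. This is a sum of independent centered variables bounded by $B:=12\rho\sqrt H$. Let $\omega=\mathbb E\,\Xi^2$.

If $\omega\le B^2$, Chebyshev's inequality gives $\mathbb P(\Xi\ge-2B)\ge3/4$.

Otherwise $\mathbb E\,\Xi^4\le3\omega^2+B^2\omega\le4\omega^2$, and Hölder's inequality gives $\mathbb E|\Xi|\ge\sqrt\omega/2$. Since $\Xi$ is centered, $\mathbb E\,\Xi_+\ge\sqrt\omega/4$. By Cauchy–Schwarz, $\mathbb P(\Xi>0)\ge1/16$.

In either case, with probability at least $1/16$,

$$\|\bar Z_i\|>r-\frac{2B}Q\ge r-\frac{24r}\lambda\ge\frac r2 .$$

**Part (b).** Let $\Gamma$ be the $m\times m$ Gram matrix of the vectors $E_i$ of the punctual seats. Workers fill their seats whether or not the seats are active, so $\Gamma$ is always defined. Write $\Gamma=\sum_{k\le4H}\Gamma_k$, where $\Gamma_k$ is the contribution of round $k$ and $\Gamma_k=0$ after the run ends.

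Condition on the history up to the broadcast in round $k$. The vectors $g_i^k-\nu_k$ of the punctual seats are independent and centered. They have norm at most $2\rho$ and variance at most $s^2$. Hence $\mathbb E\,\Gamma_k\preceq s^2I$. Using $e^x\le1+2x$ on $[0,1]$, we also get

$$\mathbb E\exp\left(\frac{\operatorname{tr}\Gamma_k}{4\rho^2}\right)\le\exp\left(\frac{2ms^2}{4\rho^2}\right).$$

So $\operatorname{tr}\Gamma_k\le B_0:=2ms^2+4\lambda\rho^2$, except with probability $e^{-\lambda}$.

Put $\Gamma_k':=\Gamma_k\mathbf 1\{\operatorname{tr}\Gamma_k\le B_0\}$. Then $e^{\Gamma_k'/B_0}\preceq I+2\Gamma_k/B_0$. Following Ahlswede and Winter (2002), we apply the Golden–Thompson inequality, $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$, one round at a time. Given the history before the epoch, this yields

$$\mathbb E\operatorname{tr}\exp\Big(\sum_k\Gamma_k'/B_0\Big)\le m\exp(8Hs^2/B_0).$$

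By Markov's inequality, (2) and $2\lambda m\le H$, except with probability $(m+4H)e^{-\lambda}\le\lambda^{-2}$ we have

$$\|\Gamma\|\le8Hs^2+\lambda B_0\le\frac{10mr^2}{\lambda^2}.\tag{5}$$

Now condition on a run satisfying (5). For every matrix $A$, the sum of $\|AE_i\|^2$ over the punctual seats is at most $\|A\|_F^2\|\Gamma\|$. Also $\operatorname{tr}\Gamma\le m\|\Gamma\|$ and $Q\ge m$. By (4), summing over the punctual seats,

$$\sum_i\mathbb E\|\bar Z_i\|^2\le2\|\Gamma\|+\frac4Q\big(m\|\Gamma\|+4mHs^2\big)\le\frac{76mr^2}{\lambda^2}.$$

By Markov's inequality, the expected ejected fraction is at most $304/\lambda^2$. Adding the probability that (5) fails completes the proof. $\blacksquare$

## Appendix D. Proof of Theorem 5.1

Take $x^0=0$ without loss of generality. Each honest computation takes exactly $\tau_i$ seconds, and unused Byzantine identities stay silent. Suppose a method stops by time $T$ and always guarantees $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. We show that $T$ is at least a constant times each term of (1). Random instances are allowed, by averaging.

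### D.1 The Trusted Terms

Given $q$ instances with $qh\le n$, create $q$ disjoint copies of the pool of untrusted honest workers. Copy $j$ always behaves as it would on instance $j$. It is honest if $j$ is the true instance, and Byzantine otherwise. Then only the trusted worker's answers depend on the true instance, and there are at most $N_0:=\lfloor T/\tau_{\rm tr}\rfloor$ of them. Put $g:=2\sqrt\varepsilon$.

**The term $\tau_{\rm tr}R$.** Take $f_\pm(x)=\frac L2x^2\pm gx$ on $\mathbb R$, with a uniformly random sign. The oracle returns $Lx\pm g\xi/p$, where $\xi$ is Bernoulli with mean $p=g^2/(g^2+\sigma^2)$. Assumptions 1.1–1.3 hold.

If $N_0p\le1/2$, then with probability at least $1/2$ all trusted samples have $\xi=0$. On that event $\bar x$ is independent of the sign, and the average of $(L\bar x\pm g)^2$ is at least $4\varepsilon$. This contradicts the guarantee. Hence $N_0>1/(2p)\ge R/8$.

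**The term $\tau_{\rm tr}\sqrt K$.** We use periodic functions, as in the one-dimensional lower bounds of Chewi et al. (2023). Let $q=\lfloor\sqrt{L\Delta}/(2g)\rfloor$, and divide $\mathbb R$ into cells of width $w=4qg/L$.

For a residue $j$ modulo $q$, let $f_j'$ equal $-g$ plus a symmetric triangular bump of height $2qg$ on every cell whose index is congruent to $j$. Then $f_j'$ is $L$-Lipschitz and has integral zero over a period. The range of $f_j$ therefore has length at most $gqw\le\Delta$. The oracle is exact, and $j$ is uniform.

Run the method with every trusted answer replaced by $-g$. Its completed trusted queries and its output touch at most $N_0+1$ residues, independently of $j$. If $j$ is not among them, the real execution is identical and $f_j'(\bar x)^2=4\varepsilon$. Hence $N_0+1\ge3q/4$, so $N_0=\Omega(\sqrt K)$.

### D.2 A Chain with Noisy Links

The next function follows the chain idea of Carmon et al. (2020) and Arjevani et al. (2023). We use Gaussian noise, so that no single sample reveals much.

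Let $c_1,\dots,c_{K'}$ be independent and uniform in $\{\pm D^{-1/2}\}^D$, with $K'$ and $D$ chosen below. Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1/2,\infty)$, and has $\Psi'\le8$. For $x=(x_1,\dots,x_{K'})$ with $x_j\in\mathbb R^D$, define

$$\pi(x_j):=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad y_j:=\langle c_j,\pi(x_j)\rangle,\qquad y_0:=1,$$

$$F(x):=\frac{\|x\|^2}{80}-\sum_{j=1}^{K'}\Psi(y_{j-1})(1+y_j).$$

We have $F(0)-\inf F\le2K'$. The map $\pi$ and its first two derivatives are bounded independently of $D$, and each summand involves at most two consecutive blocks. So $\nabla F$ is $L_0$-Lipschitz for a universal constant $L_0\ge1$.

**Lemma D.1.** *If $y_{K'}<1/2$, then $\|\nabla F(x)\|\ge1/100$.*

*Proof.* Let $j$ be the first index with $y_j<1/2$. Write $y=y_j$, $\varrho=\|x_j\|$ and $\phi=\sqrt{1+\varrho^2}$. The gradient in block $j$ is $G=x_j/40-\kappa\nabla y_j$ for some $\kappa\ge1$. Moreover,

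$$\langle\nabla y_j,c_j\rangle=\frac{1-y^2}\phi\ge\frac1{\phi^3},\qquad\langle\nabla y_j,x_j\rangle=\frac y{\phi^2}.$$

If $\varrho\le2$, then $-\langle G,c_j\rangle\ge5^{-3/2}-1/20>1/100$.

If $\varrho>2$ and $y\le0$, then $\langle G,x_j/\varrho\rangle\ge1/20$.

If $\varrho>2$ and $0<y<1/2$, then

$$\Big\langle G,\frac{x_j}\varrho-c_j\Big\rangle=\frac{\varrho-y\phi}{40}+\kappa\left(\frac{1-y^2}\phi-\frac y{\varrho\phi^2}\right)\ge\frac{2-\sqrt5/2}{40}>\frac1{50},$$

and $\|x_j/\varrho-c_j\|\le2$. $\blacksquare$

Call block $j$ *open* at $x$ if $y_j>1/4$. Block $0$ is always open. Let

$$J(x):=1+\max\{j<K':\text{block }j\text{ is open at }x\}.$$

The summands with $j>J(x)$ have zero gradient at $x$.

The oracle draws $Y\sim\mathcal N(c_{J(x)},\frac VDI_D)$. It drops the summands with $j>J(x)$, replaces $c_{J(x)}$ by $Y$, and returns the gradient of the resulting expression. That expression is affine in $Y$, so the oracle is unbiased. Its variance is at most $(1+8^2)V=65V$.

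Set $\alpha=200\sqrt\varepsilon$, and scale the function and the oracle according to

$$f(x):=\frac{\alpha^2L_0}LF\left(\frac{Lx}{\alpha L_0}\right),\qquad K':=\left\lfloor\frac{L\Delta}{2L_0\alpha^2}\right\rfloor,\qquad V:=\frac{\sigma^2}{65\alpha^2}.$$

Then Assumptions 1.1–1.3 hold. By Lemma D.1, $\|\nabla f\|^2\ge4\varepsilon$ wherever block $K'$ is not open.

Let $R':=\lfloor V/512\rfloor$. We have $K'=\Theta(K)$ and $R'+1=\Theta(R)$, with $K'\le K$ and $R'+1\le R$.

### D.3 The Parallel Term

Call an honest worker *fast* if $T/\tau_i\ge R'+1$, and *slow* otherwise. We will prove

$$\sum_{i\text{ fast}}\left\lfloor\frac T{K'\tau_i}\right\rfloor\ge R'+1.\tag{6}$$

This suffices. The nonzero summands in (6) come from the workers with $T/\tau_i\ge\max\{K',R'+1\}$, which are the $j$ fastest for some $j\ge1$. So $T\sum_{i\le j}1/\tau_i$ is at least both $K'(R'+1)$ and $j\max\{K',R'+1\}$. It follows that $T=\Omega\big(\bar\tau_j(K+R+KR/j)\big)$.

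Suppose that (6) fails. Let $D$ be the smallest integer with $e^{6D/256}\ge68h^2K'^3(R'+1)$. Put $\chi:=e^{D/256}$ and $M:=\lceil h\chi\rceil$. Then $hM\le2h^2\chi\le5h^3\sqrt{KR}\le n$.

**The adversary.** Divide $[0,T]$ into $K'$ equal windows, with window $\beta$ ending at $T_\beta:=\beta T/K'$. For a query started in window $\beta$, the *truncated oracle* uses

$$J_\beta(x):=1+\max\{j<\beta:\text{block }j\text{ is open at }x\}$$

in place of $J(x)$. Call the query *fresh* if $J_\beta(x)=\beta$. The *decoy oracle* is the truncated oracle, except that $Y$ has mean zero on fresh queries.

Each slow untrusted honest worker is placed uniformly at random in its own class of $M$ identities with the same speed. The other identities of the class are Byzantine and use the decoy oracle. We call the fast workers and the trusted worker *exposed*.

**Truncation.** Let $P$ be the law of the execution in which the honest workers use the truncated oracle. Let $\mathcal B_\beta$ be the event that block $\beta$ is open at some query that started before $T_\beta$ and is completed or still running at time $T_\beta$. For $\beta=K'$, count the output as a query too.

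If no $\mathcal B_\beta$ occurs, every completed honest query received the answer of the true oracle. The true and truncated executions then agree, and $\|\nabla f(\bar x)\|^2\ge4\varepsilon$. We therefore reach a contradiction once we show $P(\mathcal B_\beta)\le1/(2K')$ for each $\beta$.

**A reference law.** Fix $\beta$ and stop the execution at time $T_\beta$. Define $P_0$ by two changes. All identities in the classes use the decoy oracle, and the exposed workers use it for queries started in window $\beta$.

Under $P_0$, the method's view is independent of $c_\beta$. By Hoeffding's inequality, each query opens block $\beta$ with probability at most $e^{-D/32}=\chi^{-8}$. Since (6) fails, each identity completes at most $K'(R'+1)$ queries. Counting the running queries and the output as well,

$$P_0(\mathcal B_\beta)\le3hMK'(R'+1)\chi^{-8}\le6h^2K'(R'+1)\chi^{-7}.\tag{7}$$

**The likelihood ratio.** We use the second-moment method for mixtures (Ingster and Suslina, 2003). Regard each $Y$ as drawn when its query completes, and include these vectors and $c_1,\dots,c_{K'}$ in the execution.

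For a placement $\iota$ of the honest workers in their classes, let $\Lambda_\iota$ be the density of $P(\cdot\mid\iota)$ with respect to $P_0$. It is a product of Gaussian likelihood ratios, one for each completed query at which the mean of $Y$ is *shifted* from zero to a unit vector.

The exposed workers have at most $2R'$ shifted queries. The fast ones have at most $R'$, because such queries start and finish in window $\beta$ and (6) fails. A slow trusted worker adds at most $R'$. The honest member of each class also has at most $R'$ shifted queries.

If $R'=0$, nothing is shifted and $\Lambda_\iota=1$. Otherwise, consider two placements $\iota,\iota'$. Each completed query multiplies $\Lambda_\iota\Lambda_{\iota'}$ by a factor whose conditional mean under $P_0$ is $e^{D/V}$ if the query is shifted under both placements, and $1$ if not. Dividing by these means gives a martingale with mean one. If the placements agree in $\zeta$ classes, then at most $(2+\zeta)R'$ queries are shifted under both. Therefore

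$$\mathbb E_0[\Lambda_\iota\Lambda_{\iota'}]\le\exp\left(\frac DV(2+\zeta)R'\right)\le\chi^{1+\zeta}.$$

Independent uniform placements agree in each class with probability $1/M$. So the density $\Lambda$ of $P$ with respect to $P_0$ satisfies

$$\mathbb E_0\Lambda^2\le\chi\,(1+\chi/M)^h\le e\chi .$$

By Cauchy–Schwarz, (7) and the choice of $D$,

$$P(\mathcal B_\beta)^2\le\mathbb E_0\Lambda^2\cdot P_0(\mathcal B_\beta)\le17h^2K'(R'+1)\chi^{-6}\le\frac1{4K'^2}.$$

This is the required contradiction. It proves (6), and together with Appendix D.1 it proves the theorem. $\blacksquare$
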